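# Which Tuning Rules Preserve the Coverage of Ridge Regression SPS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ridge regression variant of the Sign-Perturbed Sums method (RR-SPS) gives exact, distribution-free confidence regions if the regularization parameter is fixed in advance. In practice, this parameter is tuned on the same data. This paper determines which tuning rules can be plugged into the unchanged algorithm. Rules that maximize an increasing transform of the optimal ridge cost preserve the guarantee of both the region and its outer ellipsoid, for every sample size. The discrepancy principle and the norm constraint are of this type. Under natural invariance and regularity conditions, there are no other valid rules: with any other rule, the worst-case coverage of a region of nominal level $p$ in dimension $d\ge3$ is below both $p$ and $2^{6-d}/(1-p)$. The same failure is proved for marginal likelihood, generalized cross-validation and Mallows' $C_p$.

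## 1. Introduction

Regularization is a standard tool of system identification, and its strength is usually selected from the data, by marginal likelihood, cross-validation or a related criterion (Pillonetto et al., 2022). An uncertainty bound for a regularized estimate should remain valid after this selection.

The Sign-Perturbed Sums (SPS) method of Csáji et al. (2015) constructs confidence regions with exact coverage, provided that the noises are independent and symmetric. Regularized versions were proposed by Csáji (2019), and a Bayesian version by Carè et al. (2018). Szentpéteri and Csáji (2026) introduced the variant studied here, RR-SPS, together with an ellipsoidal outer approximation (EOA) and bounds on its size. Their guarantees concern a deterministic regularization parameter $\lambda$.

There are two established ways to allow tuning in exact inference. One tunes on an independent part of the data, as Hoff and Yu (2019) do in Gaussian regression. The other restores symmetry by repeating the tuning for every hypothetical data set, as Liang et al. (2024) do in conformal prediction. For RR-SPS, the first costs observations. The second requires retuning for every candidate parameter and every sign sequence, and the semidefinite programs of the EOA no longer apply.

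We ask when neither is needed: *for which rules can one tune $\lambda$ once, on all the data, and then run RR-SPS as if $\lambda$ had been fixed?* To our knowledge, this question has not been studied. The main contributions are:

1. A class of rules, called max rules, is shown to preserve the coverage of the region and of the ellipsoid. Marginal likelihood belongs to the opposite class, for which the coverage of the region never exceeds the nominal level.
2. A converse is proved. An invariant, locally Lipschitz rule is either a max rule, or its worst-case coverage is exponentially small in the dimension.
3. This failure is established for marginal likelihood, generalized cross-validation (GCV) and $C_p$.
4. Two examples show that marginal likelihood can give arbitrarily small coverage under i.i.d. Gaussian noise, and that it can also invalidate the ellipsoid.

*Notations:* $[n]=\{1,\dots,n\}$, $\|\cdot\|$ is the Euclidean norm, and $e_j$ is a standard basis vector. Pairs of numbers are compared lexicographically. A binomial variable is denoted by $\mathrm{Bin}(\cdot,\cdot)$.

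## 2. Problem setting

We observe $y=\Phi\theta^*+w$, where the design $\Phi\in\mathbb R^{n\times d}$ is deterministic and $w=(W_1,\dots,W_n)^T$. Let $R=\Phi^T\Phi$ and $\Lambda=[\lambda_-,\lambda_+]$, with $0<\lambda_-<\lambda_+<\infty$. The optimal ridge cost is

$$J_\lambda(y)=\min_\theta\ \|y-\Phi\theta\|^2+\lambda\|\theta\|^2 .$$

Its minimizer is $\hat\theta_\lambda$. We write $\rho_\lambda=\|y-\Phi\hat\theta_\lambda\|^2$ and $\mathrm{df}_\lambda=\operatorname{tr}R(R+\lambda I)^{-1}$. Differentiation gives

$$\partial_\lambda J_\lambda=\|\hat\theta_\lambda\|^2,\qquad \partial_\lambda(J_\lambda/\lambda)=-\rho_\lambda/\lambda^2. \tag{1}$$

If $\Phi^Ty=0$, all ridge estimates vanish. A *tuning rule* is therefore defined as a measurable map $\hat\lambda:\{y:\Phi^Ty\ne0\}\to\Lambda$.

### 2.1 Assumptions

**Assumption 1.** *The noises are independent and symmetric about zero, and $\Phi^Ty\neq0$ almost surely.*

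The last condition is automatic for nonatomic noises and $\Phi\ne0$. Section 3 needs nothing more. The remaining assumptions serve the converse, in which $n$ and $R$ are fixed and a *design* means any $n\times d$ matrix with $\Phi^T\Phi=R$.

**Assumption 2.** *We have $n>d\ge3$, and $R=Q\,\mathrm{diag}(s_j)\,Q^T$ with $Q$ orthogonal and $s_1>\dots>s_d>0$.*

Define the canonical coordinates $x=(x_0,\dots,x_d)$ of $y$ as follows: $x_0$ is the norm of the least-squares residual, and $(x_1,\dots,x_d)^T=\mathrm{diag}(s_j^{-1/2})Q^T\Phi^Ty$. With $s_0=0$ and $A_\lambda=\mathrm{diag}(1/(s_j+\lambda))_{j=0}^d$,

$$J_\lambda=\lambda\,x^TA_\lambda x,\qquad \rho_\lambda=\lambda^2x^TA_\lambda^2x .$$

We also write $J_\lambda(x)$ for the first expression. Let $\mathcal X=\{x\in\mathbb R^{d+1}:(x_1,\dots,x_d)\ne0\}$.

**Assumption 3.** *For every design, $\hat\lambda(y)=L(x)$, where $L:\mathcal X\to\Lambda$ is unchanged when $x_0$, or the whole vector $x$, changes sign.*

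In other words, the rule uses the outputs only through $\Phi^Ty$ and $\|y\|^2$, and it treats $y$ and $-y$ alike.

**Assumption 4.** *The function $L$ is locally Lipschitz on $\mathcal X$.*

## 3. The tuned ridge regression SPS algorithm

### 3.1 The algorithm and its cost representation

Table 1 gives the algorithm. Steps 2–5 are those of Szentpéteri and Csáji (2026), up to scaling, with their tie-breaking permutation generated by uniform variables.

**Table 1. Pseudocode: tuned RR-SPS of level $p=1-q/m$, for integers $m>q>0$**

| Step | Operation |
|---|---|
| 1. | Set $\lambda=\hat\lambda(y)$. |
| 2. | Set $D_0=I$. Draw diagonal matrices $D_1,\dots,D_{m-1}$ of independent fair signs, and independent uniform variables $U_0,\dots,U_{m-1}$ on $[0,1]$. |
| 3. | Let $S_i(\theta)=(R+\lambda I)^{-1/2}\big(\Phi^TD_i(y-\Phi\theta)-\lambda\theta\big)$. |
| 4. | The region $\mathcal C$ consists of those $\theta$ for which $(-\lVert S_i(\theta)\rVert,U_i)<(-\lVert S_0(\theta)\rVert,U_0)$ for at least $q$ indices $i$. |
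| 5. | For $i\ge1$, let $\gamma_i=\sup\{\lVert S_0(\theta)\rVert^2:\lVert S_0(\theta)\rVert\le\lVert S_i(\theta)\rVert\}$. If $\gamma$ is the $q$th largest of these, the ellipsoid is $\mathcal O=\{\theta:\lVert S_0(\theta)\rVert^2\le\gamma\}$. |

By construction, $\mathcal C\subseteq\mathcal O$.

Put $y_i=\Phi\theta^*+D_iw$, so that $y_0=y$. Completing the square in the ridge problem for $y_i$ gives

$$\|S_i(\theta^*)\|^2=\|w\|^2+\lambda\|\theta^*\|^2-J_\lambda(y_i).$$

This identity relies on the weight $(R+\lambda I)^{-1/2}$, which distinguishes RR-SPS from the variant of Csáji (2019). It shows that, with $\lambda=\hat\lambda(y_0)$,

$$\theta^*\in\mathcal C\iff \#\{i:(J_\lambda(y_i),U_i)<(J_\lambda(y_0),U_0)\}\ge q. \tag{2}$$

### 3.2 Rules that preserve the coverage

We call $\hat\lambda$ a *max rule* if there is a function $F:\Lambda\times(0,\infty)\to\mathbb R$, strictly increasing in its second argument, such that

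$$\hat\lambda(y)\in\arg\max_{\lambda\in\Lambda}F(\lambda,J_\lambda(y))\quad\text{whenever }\Phi^Ty\ne0 .$$

A *min rule* is defined in the same way with $\arg\min$.

**Theorem 1.** *Under Assumption 1, every max rule satisfies*

$$\mathbb P(\theta^*\in\mathcal O)\ge\mathbb P(\theta^*\in\mathcal C)\ge p,$$

*and every min rule satisfies $\mathbb P(\theta^*\in\mathcal C)\le p$.*

**Proof.** Let $T(y)$ be the optimal value of $F(\lambda,J_\lambda(y))$. Given $|W_1|,\dots,|W_n|$, the vectors $y_i$ are i.i.d. on a finite set. Hence the number of indices with $(T(y_i),U_i)<(T(y_0),U_0)$ is uniform on $\{0,\dots,m-1\}$, and it is at least $q$ with probability $p$.

For a max rule and $\lambda=\hat\lambda(y_0)$, we have $F(\lambda,J_\lambda(y_i))\le T(y_i)$, with equality for $i=0$. As $F(\lambda,\cdot)$ is strictly increasing, every index counted above is also counted in (2). For a min rule the inequality is reversed, and every index counted in (2) is counted above. ∎

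The comparison for min rules is analogous to Proposition 3.4 of Liang et al. (2024), where a naively selected conformal set is contained in the symmetrized one.

By (1), several classical rules are max rules. In the following, roots are clipped to $\Lambda$.

- **Norm constraint.** Solving $\|\hat\theta_\lambda\|=\ell$ maximizes $J_\lambda-\lambda\ell^2$.
- **Discrepancy principle** (Morozov, 1966). Solving $\rho_\lambda=\delta^2$ maximizes $(J_\lambda-\delta^2)/\lambda$.
- **Degrees-of-freedom correction** (cf. Hall and Titterington, 1987). Maximize $J_\lambda/\lambda+\sigma^2\int_{\lambda_-}^\lambda(n-\mathrm{df}_t)\,t^{-2}dt$. An interior maximizer solves $\rho_\lambda=\sigma^2(n-\mathrm{df}_\lambda)$.

The constants $\ell,\delta,\sigma$ must be fixed in advance, but they need not be correct. In particular, the first rule is valid even if $\|\theta^*\|>\ell$.

Solving $J_\lambda(y)=\delta^2$ even keeps the coverage exactly $p$. Indeed, $J_\lambda$ is strictly increasing in $\lambda$, so $\hat\lambda(y')<\hat\lambda(y)$ implies $J_\mu(y')>J_\mu(y)$ for all $\mu\in[\hat\lambda(y'),\hat\lambda(y)]$. Thus (2) ranks the $y_i$ by the single statistic $(-\hat\lambda(y),J_{\hat\lambda(y)}(y))$.

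In contrast, marginal likelihood minimizes

$$J_\lambda/\sigma^2+\ln\det(I+R/\lambda)\qquad\text{or}\qquad J_\lambda\det(I+R/\lambda)^{1/n}, \tag{3}$$

according to whether the noise variance is given or estimated. Both are min rules. The proof of Theorem 1 applies unchanged when $\lambda I$ is replaced by any family of positive definite penalty matrices, so it also covers kernel hyperparameters.

Each valid rule above uses an external scale. Without one, a max rule cannot reduce the regularization when the signal becomes stronger. This is reminiscent of the veto of Bakushinskii (1984) on rules that ignore the noise level.

**Proposition 2.** *Let $\hat\lambda$ be a max rule with $\hat\lambda(cy)=\hat\lambda(y)$ for all $c>0$. If $f\neq0$ is in the range of $\Phi$ and $z\ne0$ is orthogonal to that range, then $\hat\lambda(tf+z)$ is nondecreasing in $t>0$.*

**Proof.** Let $y=tf+z$ and $y'=t'f+z$ with $t<t'$, and let $\lambda,\lambda'$ be their tuned values. Since $J_\mu(y)=\|z\|^2+t^2J_\mu(f)$, the ratio $J_\mu(y)/J_\mu(y')$ is strictly decreasing in $\mu$. If $\lambda'<\lambda$, there is thus a $c>0$ with $J_\lambda(y)<J_\lambda(cy')$ and $J_{\lambda'}(cy')<J_{\lambda'}(y)$. These inequalities give $T(y)<T(cy')<T(y)$, a contradiction. ∎

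## 4. Worst-case coverage of the other tuning rules

The main theorem shows that the sufficient condition of Theorem 1 is also necessary, and quantifies the loss when it fails.

**Theorem 3.** *Under Assumptions 2, 3 and 4, exactly one of the following holds.*

*(a) The rule is a max rule. Its coverage is then at least $p$ for every design, every $\theta^*$ and every noise satisfying Assumption 1.*

*(b) There are a design, a parameter $\theta^*$ and a noise satisfying Assumption 1 such that, for all $m>q>0$,*

$$\mathbb P(\theta^*\in\mathcal C)=\mathbb P\big(\mathrm{Bin}(m-1,2^{-k}U)\ge q\big)<\min\Big\{p,\ \frac{2^{6-d}}{1-p}\Big\}, \tag{4}$$

*where $k=\max\{1,d-7\}$ and $U$ is uniform on $[0,1]$.*

For $m=10$ and $q=1$, the nominal level is $0.9$. The coverage in (4) is then about $0.80$ for $d=3$, and below $0.001$ for $d=20$. The bound does not depend on the sample size, on the condition number of $R$, or on the length of $\Lambda$.

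The norm constraint and the discrepancy principle satisfy Assumption 4, by the implicit function theorem. Global minimizers of other criteria may jump. However, the construction in (b) is local, so it covers the usual criteria as well.

**Corollary 4.** *Under Assumption 2, conclusion (b) holds if $\hat\lambda$ is the smallest minimizer over $\Lambda$ of either criterion in (3), of the $C_p$ criterion $\rho_\lambda+2\sigma^2\mathrm{df}_\lambda$, or of the GCV criterion $\rho_\lambda/(n-\mathrm{df}_\lambda)^2$.*

**Proof of Theorem 3.** The alternatives are separated by the cone

$$\mathcal K(x)=\{b_1Ax-b_2A^2x:\ b_1\in\mathbb R,\ b_2\ge0\},\qquad A=A_{L(x)} .$$

We use two lemmas, which are proved in Sections 4.1 and 4.2.

**Lemma 5.** *Under Assumptions 2 and 3, suppose that $L$ is differentiable at a point $x$ with no zero coordinate, and $\nabla L(x)\notin\mathcal K(x)$. Then (b) holds.*

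**Lemma 6.** *Under Assumptions 2, 3 and 4, if $\nabla L(x)\in\mathcal K(x)$ for almost every $x$, then $\hat\lambda$ is a max rule.*

By Rademacher's theorem, $L$ is differentiable almost everywhere, so one of the lemmas applies. By Theorem 1, (a) and (b) exclude each other. ∎

### 4.1 Proof of Lemma 5

We construct a box of possible data sets in which every vertex has the smallest cost under its own tuned parameter. Put $\lambda=L(x)$, $A=A_\lambda$ and $g=\nabla L(x)$.

*Step 1: a violating direction.* We claim that there are $u\in\{x,\ x_0e_0\}$ and a vector $v$ with

$$v^Tu=v^TAx=0,\qquad v^TA^2x=1,\qquad \beta:=g^Tv>0. \tag{5}$$

By the Vandermonde determinant, $x,Ax,A^2x$ are linearly independent, even after deleting coordinate $0$. Hence, for either $u$, the form $v\mapsto v^TA^2x$ does not vanish identically on $\{u,Ax\}^\perp$.

Suppose (5) has no solution. Then the product of this form with $g^Tv$ is nonpositive on that subspace, so $g^Tv$ is a nonpositive multiple of the form there. For both choices of $u$ we obtain a representation

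$$g=b_0u+b_1Ax-b_2A^2x,\qquad b_2\ge0 .$$

Comparing the two representations on the coordinates $1,\dots,d$ shows that $b_0=0$ in the one with $u=x$. Thus $g\in\mathcal K(x)$, a contradiction.

*Step 2: the edges of the box.* We construct nonzero, pairwise orthogonal vectors $v_1,\dots,v_k$, and numbers $c_1,\dots,c_k$ whose $2^k$ signed sums are distinct, such that

$$\begin{gathered}v_t^Tu=v_t^TAx=0,\qquad v_t^TA^2x=c_t,\qquad g^Tv_t=\beta c_t,\\ v_s^TAv_t=\beta c_sc_t\quad(s\ne t).\end{gathered} \tag{6}$$

For $k=1$, take $v_1=v$ and $c_1=1$. Otherwise $k=d-7$, and we use the following theorem of Fan and Pall (1957). Let a real symmetric matrix have eigenvalues $\nu_1\ge\dots\ge\nu_N$. Then $\nu_1'\ge\dots\ge\nu'_l$ are the eigenvalues of its compression to some $l$-dimensional subspace if and only if $\nu_i\ge\nu_i'\ge\nu_{i+N-l}$ for all $i\in[l]$.

Let $\nu_1>\dots>\nu_{d+1}$ be the eigenvalues of $A$. Choose a subspace $Z$ of dimension $d-3$ that is orthogonal to $u,Ax,A^2x$ and $g$. The eigenvalues $\nu_i'$ of the compression of $A$ to $Z$ satisfy $\nu_i\ge\nu_i'\ge\nu_{i+4}$. Consequently $\nu_i'\ge\nu_{i+4}\ge\nu'_{i+4}$ for $i\in[k]$. Applying the theorem within $Z$ gives orthonormal $f_1,\dots,f_k\in Z$ with $f_t^TAf_t=\nu_{t+4}$ and $f_s^TAf_t=0$ for $s\ne t$.

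We look for the edges in the form

$$v_t=f_t+\sum_{s\ne t}E_{st}f_s+c_tv .$$

The first line of (6) then holds automatically. The remaining conditions, $v_s^Tv_t=0$ and $v_s^TAv_t=\beta c_sc_t$ for $s<t$, hold at $E=0$, $c=0$. At this point, their derivative with respect to $E$ consists of the blocks

$$(E_{st},E_{ts})\mapsto(E_{st}+E_{ts},\ \nu_{s+4}E_{st}+\nu_{t+4}E_{ts}),$$

which are invertible. The implicit function theorem gives a solution near $E=0$ for all small $c$. We take $c_t=\eta2^{-t}$ with a small $\eta>0$.

*Step 3: comparison of the costs.* For $\alpha\in\{\pm1\}^k$, put

$$v(\alpha)=\sum_t\alpha_tv_t,\qquad c(\alpha)=\sum_t\alpha_tc_t,\qquad x_\alpha=x+\varepsilon v(\alpha).$$

By (6), $v(\alpha)^TAv(\alpha)=\beta c(\alpha)^2+C$, where $C$ does not depend on $\alpha$. Moreover, $\mu=L(x_\alpha)$ satisfies $\mu=\lambda+\varepsilon\beta c(\alpha)+o(\varepsilon)$, so

$$A_\mu=A-\varepsilon\beta c(\alpha)A^2+o(\varepsilon).$$

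For every $\alpha'$ it follows that

$$\begin{aligned}\frac{J_\mu(x_{\alpha'})-J_\mu(x)}{\mu}&=2\varepsilon\,v(\alpha')^TA_\mu x+\varepsilon^2v(\alpha')^TA_\mu v(\alpha')\\&=\varepsilon^2\big(\beta c(\alpha')^2-2\beta c(\alpha)c(\alpha')+C\big)+o(\varepsilon^2).\end{aligned}$$

Subtracting the case $\alpha'=\alpha$ leaves $\varepsilon^2\beta(c(\alpha')-c(\alpha))^2+o(\varepsilon^2)$. We can therefore fix $\varepsilon>0$ such that all $x_\alpha$ lie in $\mathcal X$ and

$$J_{L(x_\alpha)}(x_{\alpha'})>J_{L(x_\alpha)}(x_\alpha)\qquad\text{for all }\alpha'\neq\alpha. \tag{7}$$

*Step 4: the regression model.* As $n\ge d+1$, there is a linear isometry $P:\mathbb R^{d+1}\to\mathbb R^n$ that maps the orthogonal vectors $u,v_1,\dots,v_k$ to positive multiples of $e_1,\dots,e_{k+1}$. Set

$$\Phi=P\begin{bmatrix}0\\ \mathrm{diag}(\sqrt{s_j})\,Q^T\end{bmatrix}.$$

Then $\Phi^T\Phi=R$, and the canonical coordinates of $Px'$ are $x'$, up to the sign of $x_0'$. Coordinate $0$ of $x-u$ vanishes, so there is a $\theta^*$ with $\Phi\theta^*=P(x-u)$.

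Let $W_1=\pm\|u\|$ and $W_{t+1}=\pm\varepsilon\|v_t\|$ for $t\in[k]$, with independent fair signs. Let the other noises be zero. Then $y_0,\dots,y_{m-1}$ are i.i.d. and uniform on the points

$$P\big(x-u\pm u+\varepsilon v(\alpha)\big).$$

With the plus sign, the argument of $P$ is $x_\alpha$. With the minus sign and $u=x$, it is $-x_{-\alpha}$. With the minus sign and $u=x_0e_0$, it is $x_\alpha$ with coordinate $0$ negated, since $v(\alpha)\perp e_0$. These sign changes affect neither $L$ nor any $J_\mu$. In (2), we may thus replace the $y_i$ by independent uniform draws from the $2^k$ points $x_\alpha$.

By (7), an index $i$ is counted in (2) exactly when its draw equals that of index $0$ and $U_i<U_0$. This proves the equality in (4). Replacing $2^{-k}$ by $1$ strictly increases the probability and makes it equal to $p$. Markov's inequality bounds it by $(m-1)2^{-k-1}/q<2^{6-d}/(1-p)$. ∎

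The atoms of this noise are not essential. If $L$ is continuous near $x$, the strict inequalities (7) survive a small generic rotation of the design and the addition of small uniform noises. The noises are then bounded and nonatomic, and any $d$ regressors are linearly independent. Markov's inequality still bounds the coverage by $2^{7-d}/(1-p)$.

### 4.2 Proof of Lemma 6

In the variables $x_j^2$, the cost $J_\lambda$ is a linear function, like a budget at prices determined by $\lambda$. The task therefore resembles the integrability problem of demand theory, which is solvable for two goods (Samuelson, 1950; Rose, 1958). We reduce our problem to that planar case.

Let $\Omega\subset\mathcal X$ be the open set of points with at least two nonzero coordinates. On $\Omega$, the vectors $Ax$ and $A^2x$ are linearly independent and continuous in $x$.

We use two facts on the generalized gradient of a locally Lipschitz function (Clarke, 1983, Theorem 2.5.1 and Proposition 2.1.2). First, it is the convex hull of the limits of gradients taken outside any prescribed null set. In our case it is thus contained in $\mathcal K(x)$ for all $x\in\Omega$. Second, a directional derivative, where it exists, is the inner product of the direction with an element of the generalized gradient. Hence, along any $C^1$ curve $\gamma$ in $\Omega$, almost everywhere

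$$\frac{d}{dt}L(\gamma)=b_1\,\dot\gamma^TA_{L(\gamma)}\gamma-b_2\,\dot\gamma^TA^2_{L(\gamma)}\gamma, \tag{8}$$

where $b_1,b_2$ are locally bounded and $b_2\ge0$.

*Step 1: the rule sees only two quadratic forms.* Fix $x\in\Omega$, and put $\lambda=L(x)$, $A=A_\lambda$ and $a_j=1/(s_j+\lambda)$. We show that $L=\lambda$ on

$$\mathcal M=\{z\in\Omega:\ z^TAz=x^TAx,\ \ z^TA^2z=x^TA^2x\}.$$

Let $\tau=x^TA^2x/x^TAx$. The set $\mathcal M$ contains one point on each ray of the cone $\{z\in\Omega:\sum_ja_j(a_j-\tau)z_j^2=0\}$. Let $l_+$ and $l_-$ be the numbers of positive and negative coefficients in this sum. At most one coefficient vanishes, so $l_\pm\ge1$ and $l_++l_-\ge3$. The manifold $\mathcal M$ is diffeomorphic to

$$\mathbb S^{l_+-1}\times\mathbb S^{l_--1}\times\mathbb R^{d+1-l_+-l_-},$$

and at least one of the two spheres is connected. Every point of $\mathcal M$ can therefore be reached from $x$ or from $-x$ by a smooth curve $\gamma$ in $\mathcal M$.

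Along this curve, $\dot\gamma^TA\gamma=\dot\gamma^TA^2\gamma=0$. By (8), $|\frac d{dt}L(\gamma)|\le C|L(\gamma)-\lambda|$. Since $L(\pm x)=\lambda$, Grönwall's inequality gives $L(\gamma)\equiv\lambda$.

*Step 2: reduction to a plane.* For $x\in\mathcal X$, define $\lambda$ and $a_j$ as above, and place the mass $a_jx_j^2$ at the point $a_j\in[a_1,a_0]$. Split each mass between the two endpoints, preserving its mean, as in the Edmundson–Madansky bound (Madansky, 1959). Write the resulting masses as $a_0\bar x_0^2$ and $a_1\bar x_1^2$, with $\bar x_0\ge0$ and $\bar x_1>0$. Let $\bar x=(\bar x_0,\bar x_1,0,\dots,0)$.

If $x\in\Omega$, then $\bar x\in\mathcal M$, so $L(\bar x)=L(x)$. This equality extends to $\mathcal X$ by continuity. Furthermore,

$$x^TA_\mu x=\sum_j\frac{a_jx_j^2}{1+(\mu-\lambda)a_j},$$

and $a\mapsto1/(1+(\mu-\lambda)a)$ is positive and convex on $[a_1,a_0]$. Therefore

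$$J_\mu(x)\le J_\mu(\bar x)\quad\text{for all }\mu\in\Lambda,\qquad\text{with equality for }\mu=L(x)=L(\bar x). \tag{9}$$

*Step 3: concave curves in the plane.* Write $(x_0,x_1)=r(\sin\phi,\cos\phi)$, with $0\le\phi<\pi/2$, and set the other coordinates to zero. Let $\kappa=L/(s_1+L)$. The equation $\dot\gamma^TA_{L(\gamma)}\gamma=0$ reads $x_0\,dx_0+\kappa x_1dx_1=0$, that is,

$$\frac{d\ln r}{d\phi}=-\frac{(1-\kappa)\sin\phi\cos\phi}{\sin^2\phi+\kappa\cos^2\phi}.$$

The right-hand side is bounded and locally Lipschitz. For each $t>0$, there is thus a unique solution $r_t$ on $[0,\pi/2)$ with $r_t(0)=t$. The corresponding curves $\Gamma_t$ partition the sector, and $r_t(\phi)$ is continuous and strictly increasing in $t$.

Along $\Gamma_t$, the coordinate $x_1$ is strictly monotone. With $a_j=1/(s_j+L)$, we have

$$\dot\gamma^TA_L^2\gamma=a_1(a_1-a_0)\,x_1\dot x_1,$$

which has the opposite sign to $\dot x_1$. By (8), $L$, and hence $\kappa$, is nondecreasing in $x_1$ along $\Gamma_t$. As $d(x_0^2)/d(x_1^2)=-\kappa$, the variable $x_0^2$ is a concave function of $x_1^2$ there. In this plane $J_\mu=x_0^2+\mu x_1^2/(s_1+\mu)$, and a concave graph lies below its tangents. Consequently,

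$$\text{every }z\in\Gamma_t\text{ maximizes }J_{L(z)}\text{ over }\Gamma_t. \tag{10}$$

*Step 4: construction of $F$.* Let $B_\mu(t)=\sup_{\Gamma_t}J_\mu$. This function is nondecreasing and lies between two positive multiples of $t^2$. It is also continuous: the functions $\ln r_t$ share a Lipschitz constant, so their pointwise continuity in $t$ is uniform in $\phi$. Define

$$F(\mu,c)=\max\{t>0:B_\mu(t)\le c\}.$$

Since $B_\mu(F(\mu,c))=c$, the function $F$ is strictly increasing in $c$.

Let $x\in\mathcal X$, and let $t$ be such that $\bar x\in\Gamma_t$. For $t'>t$, the curve $\Gamma_{t'}$ contains a strictly larger multiple of $\bar x$. By (9), $B_\mu(t')>J_\mu(\bar x)\ge J_\mu(x)$. Thus $F(\mu,J_\mu(x))\le t$ for every $\mu$. For $\mu=L(x)$, (9) and (10) give $B_\mu(t)=J_\mu(x)$, so the value $t$ is attained. Hence $\hat\lambda$ is a max rule. ∎

### 4.3 Proof of Corollary 4

Fix $\lambda_0$ in the interior of $\Lambda$, and take $\sigma=1$ if the criterion does not contain $\sigma$. Put $\kappa_j(\lambda)=\lambda/(s_j+\lambda)$, $n_0=n-d$, and $n_j=1$ for $j\ge1$. Consider the point $x$ with $x_j^2=\sigma^2n_j/\kappa_j(\lambda_0)$ and positive coordinates.

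Let $\zeta_j=\kappa_j(\lambda)/\kappa_j(\lambda_0)$ and $\omega_j=n_j\kappa_j(\lambda_0)$. Up to additive constants and positive factors, the four criteria at $x$ are

$$\sum_jn_j(\zeta_j-\ln\zeta_j),\qquad \frac{\sum_jn_j\zeta_j}{\prod_j\zeta_j^{n_j/n}},\qquad \sum_j\omega_j(\zeta_j-1)^2,\qquad \frac{\sum_j\omega_j\zeta_j^2}{(\sum_j\omega_j\zeta_j)^2}.$$

Since $\zeta_0=1$, each has its unique minimum at $\zeta_1=\dots=\zeta_d=1$, with a positive definite Hessian. For the second and fourth, this follows from the AM–GM and Cauchy–Schwarz inequalities, whose second-order deficits are weighted variances of the $\zeta_j$. As $\partial_\lambda\zeta_j>0$ for $j\ge1$, the point $\lambda_0$ is the unique minimizer over $\Lambda$, and it is nondegenerate. Hence $L$ is smooth near $x$.

Each criterion has the form $h(\lambda)\,x^TA_\lambda^lx+\tilde h(\lambda)$ with $h>0$. Here $l=1$ for marginal likelihood, and $l=2$ for $C_p$ and GCV. By implicit differentiation, $\nabla L(x)$ is a positive multiple of

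$$l\,h(\lambda_0)A^{l+1}x-h'(\lambda_0)A^lx,\qquad A=A_{\lambda_0}.$$

The vectors $Ax,A^2x,A^3x$ are linearly independent, so this vector is outside $\mathcal K(x)$ in both cases. Lemma 5 applies. ∎

## 5. Analytical examples

Lemma 5 uses strongly heteroscedastic noise, and it concerns the region $\mathcal C$. The next two examples show that the failure is confined neither to such noise nor to this region. Both use the first criterion in (3) with $\sigma=1$.

### 5.1 Gaussian noise with known variance

**Proposition 7.** *For every $m>q>0$ and $\varepsilon>0$, there are $n,d,\Lambda,\theta^*$ and a design with orthogonal columns and equal leverages, such that $\mathbb P(\theta^*\in\mathcal C)<\varepsilon$ under i.i.d. $\mathcal N(0,1)$ noise.*

**Proof.** Take $d$ blocks of $N$ observations, with regressor $\sqrt{s_j/N}\,e_j$ in block $j$. For $c>0$ and a large $M$, let $E_j=M^{d+1-j}$ and $\theta_j^*=E_j/\sqrt{s_j}$. Define $s_j=e^{t_j}$ by

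$$t_d=0,\qquad (j-1)(t_{j-1}-t_j)=E_j^2-2cE_j\quad(2\le j\le d).$$

Put $\tau=(2d+1)\ln M$ and $\Lambda=[e^{-\tau},s_1]$.

Let $G_{ij}$ be the sum of $D_iw$ over block $j$, divided by $\sqrt N$. Fix a realization in which no $G_{0j}$ equals $-c$, and in which there is a first index $j^*\ge2$ with $G_{0j^*}<-c$. We let $M\to\infty$.

With $t=\ln\lambda$, $Z_j=(E_j+G_{0j})^2$ and $\kappa_j=1/(1+e^{t_j-t})$, the rule minimizes $V(t)=\sum_j(Z_j\kappa_j-\ln\kappa_j)$. For $l\in[d]$, define

$$V_l=\sum_{j>l}Z_j+\sum_{j\le l}(t_j-t_l)=C_M+\sum_{j>l}\big(2E_j(G_{0j}+c)+G_{0j}^2\big),$$

where $C_M$ does not depend on $l$. The value $V_{j^*-1}$ is eventually below every other $V_l$ by at least a positive multiple of $M$.

We have $Z_je^{-\tau}\to0$, and the gaps $t_{j-1}-t_j$ eventually exceed $\tau$. Therefore

$$V(t_l-\tau)\le V_l+O(\ln M).$$

Conversely, given $t\in\ln\Lambda$, let $l\ge1$ be the number of indices with $t_j\ge t-\tau$. Then $\kappa_j\ge1-e^{-\tau}$ for $j>l$, and $-\ln\kappa_j\ge t_j-t_l-\tau$ for $j\le l$. Hence

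$$V(t)\ge V_l+\sum_{j\le l}Z_j\kappa_j-O(\ln M).$$

At the minimizer we thus eventually have $l=j^*-1$ and $\sum_{j<j^*}Z_j\kappa_j=O(\ln M)$. So $E_j\kappa_j\to0$ for $j<j^*$, while $\kappa_j\to1$ for $j\ge j^*$. It follows that

$$J_{\hat\lambda}(y_i)-J_{\hat\lambda}(y_0)=2\sum_j\kappa_jE_j(G_{ij}-G_{0j})+O(1)=2E_{j^*}\big(G_{ij^*}-G_{0j^*}+o(1)\big).$$

By (2), $\theta^*$ is eventually excluded if $G_{ij^*}>-c$ for all $i\ge1$. The blocks are i.i.d., so Fatou's lemma gives

$$\limsup_{M\to\infty}\mathbb P(\theta^*\in\mathcal C)\le\mathbb P(G_{01}\ge-c)^{d-1}+(m-1)\,\mathbb P(G_{11}\le-c\mid G_{01}<-c).$$

As $N\to\infty$, the pair $(G_{01},G_{11})$ converges in law to two independent standard normal variables. Choosing $c$, $N$, $d$ and $M$ large, in this order, completes the proof. ∎

This design is extremely ill-conditioned, whereas Theorem 3 places no such demand on $R$.

### 5.2 Undercoverage of the ellipsoid

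Let $d=1$, $m=2$, $q=1$, $\theta^*=3$ and $\Lambda=[0.01,1]$, and let all regressors equal $n^{-1/2}$. Take independent noises $W_1=\pm0.96\sqrt n$, $W_2=\pm0.28\sqrt n$, and $W_t\sim\mathcal N(0,\eta^2)$ for $t\ge3$. We let $n\to\infty$ and then $\eta\to0$, so the average noise variance tends to one.

The variables $G_i=\Phi^TD_iw$, $i=0,1$, become independent and uniform on $\{\pm0.68,\pm1.24\}$. The Gaussian parts break their ties evenly.

With $x_1=3+G_0$, the rule selects $\lambda=1/(x_1^2-1)$ with probability tending to one. Then $\hat\theta_\lambda=x_1-1/x_1$, and $|\theta^*-\hat\theta_\lambda|=|G_0-1/x_1|$. For $h=\theta-\hat\theta_\lambda$ and $\bar\alpha=\operatorname{tr}D_1/n\to0$, the inequality $|S_0|\le|S_1|$ reads

$$(1+\lambda)|h|\le\big|G_1-1/x_1+\bar\alpha(3-\hat\theta_\lambda)-(\lambda+\bar\alpha)h\big| .$$

The half-width of $\mathcal O$ is therefore asymptotically $|G_1-1/x_1|$. Table 2 lists the four cases. Their average is $7/16$, which is below the nominal level $1/2$.

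**Table 2. Limiting conditional coverage of $\mathcal O$**

| $G_0$ | $-1.24$ | $-0.68$ | $0.68$ | $1.24$ |
|---|---|---|---|---|
| $1/x_1$ | 0.568 | 0.431 | 0.272 | 0.236 |
| atoms farther from $1/x_1$ than $G_0$ | 0 | 1 | 3 | 1 |
| coverage | 1/8 | 3/8 | 7/8 | 3/8 |

## 6. Conclusion

We characterized the invariant, locally Lipschitz tuning rules under which the RR-SPS region keeps its distribution-free guarantee. They are exactly the max rules. With the discrepancy principle or a norm constraint, both the region and its ellipsoid can be computed as before, without splitting the sample. With marginal likelihood, GCV or $C_p$, the worst-case coverage of the region is exponentially small in the dimension.

The converse concerns the indicator region. The ellipsoid is conservative, so it may tolerate more rules, although Section 5.2 shows that marginal likelihood is not one of them. Characterizing those rules, and extending the converse to several hyperparameters, remain open.
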